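# Reaching equilibrium frequencies in every finite two-player game using a payoff-tuned imprecise Dirichlet model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quaeghebeur and de Cooman proved that when two players choose best replies under the imprecise Dirichlet model (IDM), their frequencies of play can converge only to an equilibrium. We show that convergence itself can be guaranteed. Each player fixes the strength of his prior from his own payoffs. He then selects among the IDM's optimal strategies by a deterministic, history-dependent rule that does not use the opponent's payoffs. If both follow this rule, the joint frequencies of play converge to a Nash equilibrium in every finite two-player game. With at most $N$ strategies per player, the distance after $t\ge2$ rounds is at most $(16N\log_2\log_2t+C_N)/t$, whatever the payoffs. Up to an absolute factor, no uncoupled rule has a better leading term in the worst case. Convergence in all games is impossible with precise Dirichlet priors, and also for uncoupled IDM rules of bounded strength.

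*Key words:* learning, fictitious play, imprecise Dirichlet model, uncoupled dynamics, rate of convergence

## 1 Introduction

This paper is about two players who repeat a finite game. Each knows his own payoffs, sees the pure strategies that are played, and chooses a best reply to an assessment of what the other will do.

In fictitious play [4,23], the assessment comes from a precise Dirichlet model, or PDM. Quaeghebeur and de Cooman [22] replaced it by Walley's imprecise Dirichlet model, or IDM [29]. Their main result [22, Theorem 4], which extends one of Fudenberg and Kreps [9], is conditional: if the frequencies of play converge, then the limit is an equilibrium. They also suggest that further criteria for choosing among the IDM's optimal strategies could be used to steer play.

When is convergence known to occur? Fictitious play approaches the set of equilibria in zero-sum games [23], identical-interest games [19] and nondegenerate $2\times n$ games [3]. Leslie and Collins [17] extend such results to replies with vanishing errors, which include those of the IDM. In general, play can cycle [25]. Even in zero-sum games, it may fail to settle on one point [20], or converge at an arbitrarily slow polynomial rate [1].

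Other rules that are *uncoupled* [11], meaning that they do not use the opponent's payoffs, reach further. Random search leads to approximate equilibria [7,8,12], and to almost sure convergence in generic games [10]. These rules do not choose best replies under a Dirichlet model. Rates close to $1/t$, measured by the gain from deviating, are known for equilibria of zero-sum games and for coarse correlated equilibria of general games [6,27].

Can a selection among the IDM's optimal strategies make play converge in *every* two-player game, degenerate ones included? We show that an uncoupled selection can, provided each player adapts his prior strength to his own payoffs. For this selection, the hypothesis of the theorem in [22] becomes a conclusion. We also determine the best rate that any uncoupled rule can guarantee uniformly over $N\times N$ games: as $t\to\infty$, it is of order $N\log\log t/t$, and our rule attains it. We know of no earlier determination of this rate.

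Sec. 2 fixes notation and Sec. 3 recalls the assessment models. Sec. 4 describes the selection. Sec. 5 states the convergence theorem, the matching lower bound and two impossibility results. Sec. 6 discusses their scope. The Appendix contains the proofs.

## 2 Basic concepts and notation

Player $i\in\{1,2\}$ has opponent $-i$, an ordered set $S^i$ of $N^i\le N$ pure strategies, and a real payoff function $u^i$ on $S=S^1\times S^2$. We assume $N\ge2$. His mixed strategies form the simplex $\Sigma^i$, whose vertices we identify with $S^i$. A profile $\sigma=(\sigma^1,\sigma^2)$ is identified with the product distribution on $S$. All norms are $\ell_1$-norms.

For a nonnegative vector $v$ on $S^{-i}$, let $BR^i(v)$ be the set of pure strategies maximizing $\sum_{s^{-i}}v(s^{-i})u^i(\cdot,s^{-i})$. The vectors to which a given strategy is a best reply form a closed convex cone containing $0$. A profile $\sigma$ is an *equilibrium* if each $\sigma^i$ is supported in $BR^i(\sigma^{-i})$.

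We call a pure strategy *admissible* if it is a best reply to some element of $\operatorname{int}(\Sigma^{-i})$. Let $A^i$ be the set of these strategies. Approximating by interior points shows that every $v$ has an admissible best reply. Hence a best reply within $A^i$ is a best reply within $S^i$.

After $t$ rounds, $n_t(s)$ counts the plays of the profile $s$, and $\nu_t=n_t/t$ is the *joint frequency*. The marginals are $n_t^i$ and $\nu_t^i$.

A *behavior rule* assigns a mixed strategy to each finite history. As in [9], it may use the whole history, and not only the parameters of the assessment model. It is *deterministic* if its values are pure. For given $S^1$ and $S^2$, an *uncoupled rule* consists of two maps, one for each player, from $u^i$ to a behavior rule.

## 3 Assessing the opponent's strategy

A player who uses a PDM has a prior strength $r^i\ge0$ and a prior mean $\rho\in\Sigma^{-i}$. After $t$ rounds he expects the strategy $(r^i\rho+n_t^{-i})/(r^i+t)$. If $r^i=0$, his first move is arbitrary.

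A player who uses an IDM fixes only the strength $r^i>0$, which is called $r_0$ in [22]. His assessment is the closure of

$$\mathscr R_t^{-i}=\left\{\frac{r^i\rho+n_t^{-i}}{r^i+t}:\rho\in\operatorname{int}(\Sigma^{-i})\right\}.$$

Under either model, a pure strategy is *optimal* if it is a best reply to some element of the current assessment. A behavior rule is *myopic* if, after every history, it uses only optimal strategies.

An *IDM rule* is an uncoupled rule that also assigns to each $u^i$ a strength $r^i$, for which the behavior rule is myopic. The strength is fixed before play and never changes.

The IDM leaves a player some freedom. Suppose the opponent's counts stay within a bounded distance of the cone on which an admissible strategy is a best reply. Then that strategy stays optimal, provided the strength is large enough (Lemma 5). The difficulty is that player $i$ must choose $r^i$ without knowing $u^{-i}$. So the distance must be bounded in terms of $u^i$ alone.

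## 4 Selecting an optimal strategy

The players will use their freedom to pass information. Treating moves as messages is a familiar idea [5,13]. Here every message must itself be an optimal strategy, and messages must hardly disturb the counts.

### 4.1 Plans

Once the supports are fixed, the equilibrium conditions on $\sigma^{-i}$ involve only $u^i$. This observation underlies support enumeration [28]. It lets the players agree on finitely much data, after which each computes what the *other* should play.

A *pure plan* is a profile $a\in S$. Player $i$ *accepts* it if $a^i\in A^i\cap BR^i(a^{-i})$.

A *mixed plan* specifies, for each player, sets $P^i,Q^i\subseteq S^i$ and strategies $a^i\in P^i\setminus Q^i$ and $b^i\in Q^i$. The set $P^i$ will be his equilibrium support, and $Q^i$ will serve for signals. We say that $i$ is *mixing* if $|P^i|\ge2$. We require that at least one player is mixing, and that $Q^i=\{b^i\}\subseteq P^i$ for every mixing player.

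Player $i$ *accepts* a mixed plan if $P^i\cup Q^i\subseteq A^i$ and he has a *witness*. This consists of $\sigma^{-i},\tau^{-i}\in\Sigma^{-i}$ and $\theta\in(0,1]$ such that:

- **(W1)** $\sigma^{-i}$ has support $P^{-i}$ and is maximal at $a^{-i}$, and $\tau^{-i}$ has support $Q^{-i}$;
- **(W2)** $P^i\subseteq BR^i(\sigma^{-i})$;
- **(W3)** if $i$ is not mixing, then $\sigma^{-i}$ has rational components;
- **(W4)** if $-i$ is not mixing, then $P^i\subseteq BR^i((1-\theta)a^{-i}+\theta\tau^{-i})$.

The last two conditions matter only in degenerate games. Condition (W3) lets a player who is not mixing stop signalling. Condition (W4) keeps his signals from changing the opponent's best replies.

There are finitely many plans, and we list them in a fixed order. Before play, each player chooses a witness for every mixed plan he accepts, using only his own payoffs.

Every game has a plan that both players accept (Lemma 6). Such a plan determines an equilibrium $\sigma_*$. For a pure plan it is $a$. For a mixed plan it is the profile $(\sigma^1,\sigma^2)$ taken from the two witnesses.

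### 4.2 The opening

Each player plays his first admissible strategy in round 1 and his last in round 2. If a player repeats himself, he has only one admissible strategy, which is then a best reply to everything. He keeps playing it, and his opponent plays the first admissible best reply to it. This carries out a pure plan accepted by both.

Otherwise each player has displayed two strategies, which now stand for "yes" and "no". Using one round per plan, they announce which plans they accept. They adopt the first plan accepted by both. A pure plan is simply played forever.

The opening lasts at most $M$ rounds, where $M$ is two plus the number of plans. If a mixed plan is adopted, it lasts exactly $M$ rounds.

### 4.3 The main phase

Suppose a mixed plan has been adopted. Number the subsequent rounds $\ell=1,2,\dots$.

The vectors $\sigma^1,\tau^1,\sigma^2,\tau^2$ have $L=2(N^1+N^2)\le4N$ components in all. Player $i$ *holds* those of $\sigma^{-i}$ and $\tau^{-i}$. Each component $z$ has an estimate $\hat z$, initially $0$, which both players can compute from the history.

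We use the following *quota procedure*, a relative of the apportionment method in [2]. It selects elements of a finite ordered set that has a designated default element, using current estimates $\hat p$ of a probability vector. At step $j$ it selects the first non-default element $s$ with

$$(\text{number of earlier selections of }s)+1\le j\hat p(s).$$

If there is none, it selects the default.

**Schedule.** In each round the quota procedure selects a *scheduled profile* in $S$, with default $a=(a^1,a^2)$ and estimates $\hat\sigma^1(s^1)\hat\sigma^2(s^2)$. The procedure counts scheduled profiles, whether or not they were played. Each player plays his part of the scheduled profile, with the following two exceptions.

**Signals.** The rounds in which $a$ is scheduled are grouped into consecutive *blocks* of $L$ such rounds, one for each component in a fixed order. In the round of block $k$ that belongs to $z$, its holder signals if and only if $z-\hat z\ge1/k$. After a signal, $\hat z$ is increased by $1/k$.

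Player $i$ signals by playing a strategy other than $a^i$. He chooses it by a separate quota procedure on $S^i$, with default $b^i$, estimates $\hat\tau^i$, and one step per signal. Estimates never exceed true values, so this strategy lies in $Q^i$.

**Repayments.** A mixing player's *debt* is his number of signals minus his number of repayments. If $(b^i,a^{-i})$ is scheduled while his debt is positive, he repays by playing $a^i$.

The signals for $z$ spell out its greedy expansion into unit fractions, due to Fibonacci and Sylvester [26]. The denominators grow doubly exponentially, so signals are very rare. Their information lies in their timing, as in event-triggered control [14].

Finally, if these instructions are undefined or name a strategy that is not optimal, the player uses his first optimal strategy. This makes the behavior rule myopic after every history. With the strengths chosen in the Appendix, this clause is never invoked when both players follow the rule.

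## 5 Convergence results

### 5.1 Convergence in every game

**Theorem 1 (convergence at a uniform rate)** *For any strategy sets with at most $N$ elements each, strengths $r^i(u^i)$ can be chosen so that the deterministic IDM rule of Sec. 4 has the following property. In every game, if both players follow the rule, there is an equilibrium $\sigma_*$ such that*

$$\|\nu_t-\sigma_*\|\le\frac{16N\log_2\log_2t+C_N}{t}\qquad\text{for all }t\ge2,\tag{1}$$

*where $C_N$ depends only on $N$. Moreover, in each fixed game, $\sup_t t\|\nu_t-\sigma_*\|<\infty$.*

The theorem concerns joint frequencies. It therefore excludes the persistent miscoordination discussed in [9] and [22, Sec. 5.3], and average payoffs converge to the equilibrium payoffs.

### 5.2 Optimality of the rate

Label the strategies $1,\dots,N$, modulo $N$. For completely mixed $x$ and $y$, let $G(x,y)$ be the following weighted version of Shapley's game [25]:

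$$u^1(k,k)=1/y(k),\qquad u^2(k,k+1)=1/x(k),$$

with all other payoffs zero. Here the first argument is player 1's strategy.

Its only equilibrium is $(x,y)$. Indeed, equilibrium supports satisfy $P^1\subseteq P^2\subseteq P^1+1$, so they are full. Indifference then determines both strategies.

**Theorem 2 (lower bound for all uncoupled rules)** *Let $N\ge2$ and let $T$ be sufficiently large in terms of $N$. For every uncoupled rule for $N\times N$ games, possibly randomized and not necessarily myopic, there is a game $G(x,y)$ in which, with chance at least $1/2$,*

$$\max_{t\le T}\ t\max\{\|\nu_t^1-x\|,\|\nu_t^2-y\|\}>(N-1)\log_2\log_2T.$$

For a deterministic uncoupled rule, let $E_t$ be the supremum, over $N\times N$ games, of the distance from $\nu_t$ to the set of equilibria. Theorems 1 and 2 give

$$N-1\ \le\ \inf_{\text{rules}}\ \limsup_{t\to\infty}\frac{tE_t}{\log_2\log_2t}\ \le\ 16N.$$

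So requiring every move to be optimal under an IDM costs at most an absolute factor in the leading term. A similar double logarithm, also caused by a scarcity of informative events, occurs in Kleinberg and Leighton's work on posted prices [15].

### 5.3 The need for imprecision and for tuning

Could well-chosen precise priors do the same job? They cannot, even if they are chosen with full knowledge of the game.

**Theorem 3 (failure of every PDM)** *Let $N=3$. Suppose that $x(1)+y(1)>1$ and $x(1)+y(3)>1$, and that $x(k)/x(l)$ and $y(k)/y(l)$ are irrational for all $k\ne l$. If both players in $G(x,y)$ are myopic under a PDM, then $(\nu_t^1,\nu_t^2)$ does not converge, whatever the strengths, prior means and choices between ties.*

The cycle in the proof is Shapley's [25], and the argument is related to the improvement principle of Monderer and Sela [18]. What matters here is that no prior escapes it. By comparison, Moon's theorem [20] assumes a start outside the equilibrium set.

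Could one strength serve for all payoffs? Again the answer is no.

**Theorem 4 (failure of bounded strengths)** *Consider an IDM rule for $3\times3$ games, possibly randomized, in which one player's strength is bounded over all his payoff functions. There is a game in which, with chance at least $1/3$, that player's frequencies do not converge.*

## 6 Overview and conclusions

Theorems 1, 3 and 4 separate three cases. Precise priors cannot ensure convergence in all two-player games. Neither can IDM rules of bounded strength. An IDM rule whose strengths depend on the players' own payoffs can, and by Theorem 2 it does so at the best uniform order available to any uncoupled rule.

The positive result concerns one selection, which both players must follow. It makes no claim about arbitrary myopic behavior or about play against other opponents. As in [22, Theorem 4], it is the frequencies that converge, while the individual moves may keep changing. Our constant $C_N$ is exponential in $N$, the strengths can be very large, and we do not claim computational efficiency. Communication lower bounds [16] already rule out reaching approximate equilibria in a number of rounds subpolynomial in $N$.

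No deterministic uncoupled rule has a uniform rate for three players. To see this, take $G(x,y)$ with $N=2$, $x$ uniform and $y(1)=\alpha$. Add a third player who does not affect the others' payoffs. His first strategy pays $1$ if player 2 plays $1$, and $0$ otherwise. His second pays $\beta$.

For any $T$, there are $\alpha\ne\alpha'$ for which the games with parameters $(\alpha,\alpha)$ and $(\alpha',\alpha')$ have the same first $T$ rounds. By uncoupledness, the games $(\alpha,\alpha')$ and $(\alpha',\alpha)$ share that history. Their unique equilibria give the third player different pure strategies. So in one of them the distance at time $T$ is at least $1$.

## A Appendix: proofs

For each $s\in A^i$, fix $\rho_s\in\operatorname{int}(\Sigma^{-i})$ with $s\in BR^i(\rho_s)$. Let $\eta^i\in(0,1]$ be the smallest component of any of these vectors. It depends only on $u^i$.

**Lemma 5 (freedom under the IDM)** *Let $D>0$ and $r^i\ge3D/\eta^i$. If $s\in A^i\cap BR^i(v)$ for some $v\ge0$ with $\|n_t^{-i}-v\|\le D$, then $s$ is a best reply to an element of $\mathscr R_t^{-i}$.*

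**Proof.** Put $c=r^i+t-\|v\|$, so that $c\ge r^i-D\ge2D/\eta^i$. The strategy $s$ is a best reply to $w=v+c\rho_s$. The components of $w-n_t^{-i}$ sum to $r^i$, and each is at least $c\eta^i-D>0$. Hence $w/(r^i+t)\in\mathscr R_t^{-i}$. □

**Lemma 6 (existence of a common plan)** *In every game, some plan is accepted by both players.*

**Proof.** Restrict the game to $A^1\times A^2$. Best replies in the restricted game are best replies in the full game.

If the restricted game has a pure equilibrium, both players accept it. If it has an equilibrium $\sigma$ in which neither strategy is pure, let $P^i$ be the support of $\sigma^i$. Let $a^i$ maximize $\sigma^i$, choose $b^i\in P^i\setminus\{a^i\}$, and put $Q^i=\{b^i\}$ and $\tau^i=b^i$. Both players accept this plan.

So assume that every equilibrium of the restricted game has exactly one pure component. Then $|A^1|,|A^2|\ge2$. For $\varepsilon>0$, let $G_\varepsilon$ be the restricted game with payoffs $f_\varepsilon\circ u^i$, where

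$$f_\varepsilon(z)=(e^{\varepsilon z}-1)/\varepsilon.$$

This function is strictly increasing and strictly convex, and it tends to the identity as $\varepsilon\to0$. (The effect of such changes of utility on dominance is studied in [30].)

By Selten's theorem [24], $G_\varepsilon$ has a perfect equilibrium $\sigma_\varepsilon$. We need only that it is an equilibrium in which each component is also a best reply to some completely mixed strategy of the opponent.

Pass to a sequence $\varepsilon\to0$ along which the supports $P^1,P^2$ of $\sigma_\varepsilon$ are constant and $\sigma_\varepsilon\to\sigma_0$. Then $P^i\subseteq BR^i(\sigma_0^{-i})$, so $\sigma_0$ is an equilibrium. Without loss of generality, $\sigma_0^1$ is a pure strategy $a^1$ and $\sigma_0^2$ is not pure. Thus $|P^2|\ge2$ and $P^2\subseteq BR^2(a^1)$.

*Claim.* For each $\varepsilon$ in the sequence, let $x_\varepsilon\ne a^1$ be a mixture on $A^1$ to which all of $P^2$ are best replies in $G_\varepsilon$. Let $\tau_\varepsilon$ be $x_\varepsilon$ conditioned on $A^1\setminus\{a^1\}$, and let $\tau$ be a limit point of the $\tau_\varepsilon$. Then $P^2\subseteq BR^2((1-\theta)a^1+\theta\tau)$ for all small $\theta>0$.

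To prove this, compare $j\in P^2$ with $l\in A^2$. If $j$ is strictly better against $a^1$, it remains so for small $\theta$. Otherwise they tie against $a^1$, and they also tie against it in $G_\varepsilon$. Then $j$ is at least as good as $l$ against $\tau_\varepsilon$ in $G_\varepsilon$, and hence against $\tau$ in the original game. This proves the claim.

If $|P^1|\ge2$, apply the claim to $x_\varepsilon=\sigma_\varepsilon^1$. Then $\tau$ is supported in $P^1$, so $((1-\theta)a^1+\theta\tau,\sigma_0^2)$ is an equilibrium with no pure component. This was excluded, so $P^1=\{a^1\}$.

Now apply the claim to the completely mixed strategies supplied by perfection. This gives $\tau^1$ and $\theta$ satisfying (W4) for player 2. Let $Q^1$ be the support of $\tau^1$, and choose $b^1\in Q^1$.

It remains to find a rational $\sigma^2$ with support $P^2$ and $a^1\in BR^1(\sigma^2)$. Let $Z$ be the set of $k\in A^1$ for which $u^1(k,\cdot)$ and $u^1(a^1,\cdot)$ differ somewhere on $P^2$. Consider the mixtures on $P^2$ against which $a^1$ is strictly better than every $k\in Z$. They form a relatively open set, so it suffices to show that this set is nonempty.

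If it is empty, the minimax theorem gives a mixture $\lambda$ on $Z$ with $u^1(a^1,j)\le\sum_k\lambda(k)u^1(k,j)$ for every $j\in P^2$. Jensen's inequality yields

$$f_\varepsilon(u^1(a^1,j))\le\sum_k\lambda(k)f_\varepsilon(u^1(k,j)).$$

Equality requires $u^1(k,j)=u^1(a^1,j)$ for all $k$ in the support of $\lambda$. By the definition of $Z$, the inequality is therefore strict for some $j\in P^2$. So $\lambda$ is strictly better than $a^1$ against $\sigma_\varepsilon^2$ in $G_\varepsilon$, a contradiction.

Take such a rational $\sigma^2$, and let $a^2$ maximize it. Choose $b^2\in P^2\setminus\{a^2\}$, and put $Q^2=\{b^2\}$, $\tau^2=b^2$ and $\sigma^1=a^1$. Both players accept the resulting plan. □

Write $\Lambda(w)=2+\log_2\log_2(w+2)$ for $w\ge0$. The next lemma records classical properties of the greedy expansion [26].

**Lemma 7 (rarity of signals)** *Let $e_0=z\in[0,1]$. Call $k\ge1$ active if $e_{k-1}\ge1/k$. Put $e_k=e_{k-1}-1/k$ if $k$ is active, and $e_k=e_{k-1}$ otherwise. Then $0\le e_k<1/k$ for all $k\ge1$, and any $w$ consecutive integers include at most $\Lambda(w)$ active ones. If $z$ is rational, only finitely many integers are active.*

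**Proof.** The case $z=1$ is immediate, so let $z<1$. The bound on $e_k$ holds at inactive $k$, including $k=1$. At an active $k\ge2$, induction gives

$$0\le e_k<\frac1{k-1}-\frac1k=\frac1{k(k-1)}\le\frac1k.$$

Successive active integers thus satisfy $k_{j+1}>k_j(k_j-1)$, and so $k_{j+1}-k_j\ge(k_j-1)^2$. As $k_2\ge3$, we get $k_j-1\ge2^{2^{j-2}}$ for $j\ge2$. If $w$ consecutive integers include $c\ge3$ active ones, the gap between the last two gives $w\ge2^{2^{c-2}}$. Hence $c\le\Lambda(w)$.

Finally, suppose $e_{k-1}=p/q$ and $k$ is active. Then $e_k=(kp-q)/(kq)$, and $0\le kp-q<p$ because $e_{k-1}<1/(k-1)$. The numerator can decrease only finitely often. □

**Lemma 8 (accuracy of the quota procedure)** *Let $p$ be a probability vector on a finite set $Z$ with default $s_0$. Suppose the estimates at step $j$ satisfy $0\le\hat p_j\le p$, and let $m_j$ count the first $j$ selections. Then $m_j(s_0)\ge jp(s_0)$. If also $j(p(s)-\hat p_j(s))\le E$ for all $j$ and $s$, then $\|m_j-jp\|\le2|Z|(E+1)$ for all $j$.*

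**Proof.** By induction, $m_j(s)\le jp(s)$ for $s\ne s_0$. This gives the first assertion, and also

$$\|m_j-jp\|=2\bigl(m_j(s_0)-jp(s_0)\bigr).$$

The right side can increase only when $s_0$ is selected. At such a step, every $s\ne s_0$ has $m_j(s)>j\hat p_j(s)-1\ge jp(s)-E-1$. Summing over these $s$ gives the bound. □

**Proof of Theorem 1.** We analyze play without the final clause of Sec. 4.3. We then choose strengths for which every move is optimal, so that the clause has no effect.

By Lemma 6, a plan is adopted. During the opening, and forever under a pure plan, $\|n_t-t\sigma_*\|\le2M$. In Steps 1–3 we may therefore assume that the plan is mixed.

*Step 1: the schedule is accurate.* Let $m_\ell$ count the profiles scheduled in the first $\ell$ main rounds. By (W1), $\sigma_*(a)\ge N^{-2}$. Lemma 8 then gives $m_\ell(a)\ge\ell/N^2$. So if exactly $k$ blocks are complete when round $\ell$ starts,

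$$L(k+1)\ge m_{\ell-1}(a)+1\ge\ell/N^2.\tag{A.1}$$

By Lemma 7, every estimate then has error at most $2/(k+1)$. A product of two estimates has error at most $4/(k+1)\le4LN^2/\ell$. Applying Lemma 8 again,

$$\|m_\ell-\ell\sigma_*\|\le C:=2N^2(4LN^2+1).\tag{A.2}$$

If a player's $c$-th signal occurs in block $k+1$, then $c\le L(k+1)$. Lemma 8 thus applies to his signals with $E=2L$. The counts $g_c^i$ of the strategies used in his first $c$ signals satisfy

$$\|g_c^i-c\tau^i\|\le C.\tag{A.3}$$

*Step 2: the uniform bound.* Any $w$ consecutive main rounds meet at most $w$ consecutive blocks. By Lemma 7, they contain at most $L\Lambda(w)$ signals. Repayments never outnumber signals, so play differs from the schedule in at most $2L\Lambda(\ell)$ of the first $\ell$ main rounds. For $t=M+\ell$ this gives

$$\|n_t-t\sigma_*\|\le2M+C+4L\Lambda(\ell).$$

Since $L\le4N$, $\ell+2\le t$, and $M$ and $C$ are bounded in terms of $N$, this proves (1).

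*Step 3: the bound in a fixed game.* Suppose a mixing player $i$ has positive debt after round $\ell$. Let $\ell-w\ge0$ be the last earlier time at which his debt was zero. The first of the next $w$ rounds is a signal round, and all the others start with positive debt. So he repays whenever $(b^i,a^{-i})$ is scheduled during these rounds. By (A.2) and (W1), this happens at least $w\sigma^i(b^i)/N-2C$ times. His debt is therefore always at most

$$B(\sigma^i):=2C+\sup_{w\ge0}\left[L\Lambda(w)-\frac{w\sigma^i(b^i)}N\right]<\infty.\tag{A.4}$$

Each of his signals replaces $a$ by $(b^i,a^{-i})$, and each repayment does the reverse. Their net effect on the counts has norm at most $2B(\sigma^i)$.

Suppose instead that $i$ is not mixing. Then $\sigma^{-i}$ is rational by (W3), and $\tau^{-i}=b^{-i}$ because his opponent is mixing. By Lemma 7 he stops signalling after some block $k_*$, which depends only on his own witness. By (A.1), all his signals occur in rounds

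$$\ell\le LN^2k_*.\tag{A.5}$$

Together with (A.2), these bounds show that $\|n_t-t\sigma_*\|$ is bounded.

*Step 4: every move is optimal.* Fix player $i$. All his moves are admissible. For each move, we exhibit $v\ge0$ to which it is a best reply. We bound the distance from $v$ to the opponent's current counts using only $N$, the plan and player $i$'s own witness.

In the opening, take $v=0$. The distance is at most $M$. After $\ell$ rounds of a pure plan, take $v=\ell a^{-i}$, with the same bound.

Under a mixed plan, suppose first that $i$ is not mixing and is signalling. Take $v=0$. By (A.5), the distance is at most $M+LN^2k_*$.

Every other move of player $i$ lies in $P^i$. Suppose $\ell$ main rounds are complete. There are two cases.

- *The opponent is mixing.* Take $v=\ell\sigma^{-i}$, using (W2). The opponent's moves differ from his scheduled moves only through his own signals and repayments. By (A.2) and (A.4), the distance is at most $M+C+2B(\sigma^{-i})$. Here $\sigma^{-i}$ belongs to player $i$'s witness.

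- *The opponent is not mixing.* If he has signalled $c$ times, his counts in the main phase are $(\ell-c)a^{-i}+g_c^{-i}$. When $c\le\theta\ell$, take
$$v=(\ell-c)a^{-i}+c\tau^{-i}=\Bigl(\ell-\frac c\theta\Bigr)a^{-i}+\frac c\theta\bigl((1-\theta)a^{-i}+\theta\tau^{-i}\bigr).$$
By (W2) and (W4), $P^i\subseteq BR^i(v)$. By (A.3), the distance is at most $M+C$. When $c>\theta\ell$, we have $\theta\ell<L\Lambda(\ell)$, which bounds $\ell$ in terms of $\theta$ and $N$. Then take $v=0$.

Let $D^i\ge M$ be the largest of these bounds over the finitely many plans that player $i$ accepts. For the given strategy sets, it depends only on $u^i$. Put $r^i=3D^i/\eta^i$. By Lemma 5, every move is optimal. □

**Proof of Theorem 2.** Put
$$d=N-1,\qquad D=d\log_2\log_2T,\qquad H=ND,\qquad K=D/2+1.$$
We take $T$ large enough that $H\ge1$. Fix a completely mixed $x$ with $x(1)\ge1-1/T$. Call a move of player 1 *exceptional* if it differs from $1$. If $\|n_T^1-Tx\|\le D$, he makes at most $K$ exceptional moves in $T$ rounds.

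Player 2's behavior rule does not depend on $y$. By drawing his random choices in advance, we regard its first $T$ rounds as a lottery over finitely many deterministic rules. Fix one of them. A word $w$ listing player 1's first moves then determines $n_t^2$ for $t\le|w|$.

Call a word of length $T$ *successful for $y$* if it has at most $K$ exceptional moves and gives $\|n_t^2-ty\|\le D$ for all $t\le T$. Let $Y(w)$ be the set of $y\in\Sigma^2$ for which some successful word begins with $w$. This set is closed. Normalize volume so that $\Sigma^2$ has volume $1$. We show that

$$\operatorname{vol}Y(\varnothing)<1/2.\tag{A.6}$$

The inequality $\|n_t^2-ty\|\le D$ implies $y(k)\ge(n_t^2(k)-D)/t$ for all $k$. This confines $y$ to a copy of the simplex scaled by $H/t$. Hence

$$\operatorname{vol}Y(w)\le(H/t)^d\qquad\text{whenever }1\le t\le|w|.\tag{A.7}$$

Define

$$\mu_0=\frac12,\qquad\mu_{j+1}=\frac{\mu_j^{1+1/d}}{8dH},\qquad t_j=\left\lceil H(2/\mu_j)^{1/d}\right\rceil\le4H\mu_j^{-1/d}.$$

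The numbers $\lambda_j=\ln(8dH\mu_j^{-1/d})$ satisfy $\lambda_{j+1}=(1+1/d)\lambda_j$. So for $j\le K$,

$$\ln t_j\le\lambda_j\le e^{K/d}\ln(16dH)\le e\,(\log_2T)^{1/(2\ln2)}\ln(16dH).$$

Since $2\ln2>1$, the right side is $o(\ln T)$. For $T$ large in terms of $N$, we thus have $t_j\le T$ for all $j\le K$.

Suppose (A.6) fails. We construct words $w_j$ with exactly $j$ exceptional moves and $\operatorname{vol}Y(w_j)\ge\mu_j$, starting from the empty word.

Let $j\le K$. By (A.7), any word $w$ of length at least $t_j$ has $\operatorname{vol}Y(w)\le\mu_j/2$. So $|w_j|<t_j$. The successful words that continue $w_j$ with $1$'s up to length $t_j$ account for volume at most $\mu_j/2$. All other successful extensions begin with one of at most $dt_j$ words of the form $w_j1\cdots1s$, with $s\ne1$. One of these words, which we call $w_{j+1}$, satisfies

$$\operatorname{vol}Y(w_{j+1})\ge\frac{\mu_j}{2dt_j}\ge\mu_{j+1}.$$

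We eventually obtain a word with more than $K$ exceptional moves and a nonempty set $Y$. This is impossible, which proves (A.6).

Average (A.6) over player 2's lottery. Some completely mixed $y$ then lies in $Y(\varnothing)$ with chance less than $1/2$. Whenever $y\notin Y(\varnothing)$, the inequality in the theorem holds, however player 1 plays. □

**Proof of Theorem 3.** Suppose the frequencies converge. A strategy with positive limiting frequency is played infinitely often, as a best reply to assessments that tend to the opponent's limit. So the limit is an equilibrium, as in [9,22], and it equals $(x,y)$. In particular, all marginal counts tend to infinity.

For constants $p_k,q_k$ determined by the priors, put

$$\alpha_k=\frac{n_t^2(k)+p_k}{y(k)},\qquad\beta_k=\frac{n_t^1(k)+q_k}{x(k)}.$$

Player 1 plays some $k$ that maximizes $\alpha_k$. Player 2 plays $k+1$ for some $k$ that maximizes $\beta_k$. By irrationality, each equation $\alpha_k=\alpha_l$ or $\beta_k=\beta_l$ with $k\ne l$ holds for at most one pair of integer counts. So after some time there are no ties. Consider rounds after that time.

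Playing $(k,k)$ increases only $\alpha_k$ and $\beta_k$, so the next profile is $(k,k)$ or $(k,k+1)$. Playing $(k,k+1)$ increases only $\alpha_{k+1}$ and $\beta_k$, so the next profile is $(k,k+1)$ or $(k+1,k+1)$. Once play enters the set of these six profiles, it never leaves.

Since $x(1)+y(1)>1$, the profile $(1,1)$ occurs infinitely often, so play does enter this set. Since $x(1)+y(3)>1$, the profile $(1,3)$ also occurs infinitely often. But it lies outside the set, a contradiction. □

**Proof of Theorem 4.** By symmetry, suppose player 2's strength is always at most an integer $R\ge1$. Label strategies modulo 3. We call player 1's strategies rows and player 2's columns. Put $\Gamma=16R$ and

$$u^1(k,k)=0,\qquad u^1(k,k+1)=-1,\qquad u^1(k,k-1)=-\Gamma.$$

This fixes player 1's strength and behavior rule. Let the integer $R'\ge1$ bound his strength, and put $F=2R'\Gamma+1$. Some row is his first move with chance at least $1/3$. By cyclic symmetry, we may call it row $0$.

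Let $u^2(k,k+1)=w_k$, where $w_0=8F+R+1$ and $w_1=w_2=1$. Player 2's other payoffs are zero. We show that the column frequencies fail to converge along every myopic history that starts with row $0$.

In this proof, write $n$ for the row counts and $m$ for the column counts. The cumulative advantage of row $k$ over row $k+1$ is

$$g_k=\Gamma m(k)-(\Gamma-1)m(k-1)-m(k+1).$$

A prior changes this difference by at most $R'\Gamma$. Myopia therefore imposes the first two conditions below, and the bound $R$ gives the third:

- **(R1)** row $k+1$ can be played only if $g_k\le R'\Gamma$;
- **(R2)** row $k$ can be played only if $g_k\ge-R'\Gamma$;
- **(C)** column $k+1$ can be played only if $w_k(n(k)+R)\ge w_ln(l)$ for all $l$.

Call a time $t\ge8F$ *$k$-good* if the counts after $t$ rounds satisfy

$$m(k)\ge\frac{7t}8,\qquad g_{k-1}\le R'\Gamma,\qquad w_{k+1}(n(k+1)+R)<w_{k-1}n(k-1).\tag{A.8}$$

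After the initial row $0$, condition (C) forces column $1$ in rounds $2,\dots,8F$. Hence time $8F$ is $1$-good. It suffices to show that every $k$-good time $t$ is followed by a later $(k+1)$-good time. Each column then has frequency at least $7/8$ infinitely often.

Let $t''\ge t$ be the first time such that row $k+1$ is played in round $t''+1$. For the moment we allow $t''=\infty$. In rounds $t+1,\dots,t''$, column $k-1$ is excluded by (C) and the last inequality of (A.8). Each of these rounds therefore lowers $g_{k-1}$ by at least $1$. By (R2), only row $k$ is played in rounds $t+F+1,\dots,t''$.

If $t''=\infty$, then (C) eventually excludes column $k$ as well. Then $g_k\to-\infty$, contradicting (R2). So $t''$ is finite.

At time $t''$, condition (R1) gives $g_k\le R'\Gamma$. This is the second inequality of (A.8) for $k+1$. Both $m_{t''}(k-1)$ and $R'$ are at most $t/8\le m_{t''}(k)/7$. Consequently

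$$m_{t''}(k+1)\ge\Gamma\bigl(m_{t''}(k)-m_{t''}(k-1)-R'\bigr)\ge8R\,m_{t''}(k).\tag{A.9}$$

The other two columns have total count at most $\frac87m_{t''}(k)\le\frac17m_{t''}(k+1)$. This gives the first inequality of (A.8) for $k+1$.

By (A.9), $m_{t''}(k+1)\ge7t>t+F$. So there is a first time $t'$, with $t+F\le t'<t''$, such that column $k+1$ is played in round $t'+1$. Then

$$m_{t'}(k)\ge t'-t/8-F\ge3t'/4.$$

By (A.9) again, $t''\ge6Rt'$. Only row $k$ is played between these times, so $n_{t''}(k)\ge5Rt'$.

Condition (C) at time $t'$ gives $w_{k-1}n_{t'}(k-1)\le w_k(t'+R)\le2w_kt'$. Also $n_{t''}(k-1)=n_{t'}(k-1)$, and this count is at least $1$ by (A.8). Hence

$$w_{k-1}\bigl(n_{t''}(k-1)+R\bigr)\le2R\,w_{k-1}n_{t'}(k-1)\le4R\,w_kt'<w_kn_{t''}(k).$$

This is the third inequality of (A.8) for $k+1$. So $t''$ is $(k+1)$-good. □
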